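# Parallel Line Search Subspace Correction without Separability: Exact Convergence Conditions for Sublinear and Sum-of-Norms Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The parallel line search subspace correction method (PSCL) of Dong, Liu, Wen and Yuan minimizes $f+h$, where $f$ is convex with a Lipschitz gradient. Their convergence theorem requires the convex function $h$ to be Lipschitz continuous and to satisfy a separability identity. We show that a one-sided version of this identity suffices, without Lipschitz continuity of $h$, coercivity or a stable decomposition. The objective error is then $O(1/k)$ if the iterates are bounded. We next determine exactly when PSCL works for two classes of $h$: closed sublinear functions, and polyhedral functions plus sums of smooth norms of affine maps. In both classes, the objective values tend to the infimum for every $f$ and every starting point if and only if all blockwise subgradients of $h$ are subgradients. For a norm, this means that each extreme point of the unit ball lies in a block. Under this condition the error is $O(1/k)$ for bounded iterates, and $O(k^{-1+\varepsilon})$ for every $\varepsilon>0$ whenever a minimizer exists. One fixed norm on $\mathbb R^3$ shows that the worst-case order $1/k$ is sharp even for strongly convex quadratic $f$.

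**Keywords** subspace correction · line search · nonseparable regularizer · overlapping blocks · infimal convolution

## 1 Introduction

This paper concerns problems of the form

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(x),\tag{1}$$

with $f$ smooth and convex, and $h$ closed, convex and possibly infinite. Subspace correction methods write $\mathbb R^n=X_1+\dots+X_p$ and solve a small problem on each subspace $X_i$. We call these subspaces blocks. They may overlap, and they need not be coordinate subspaces.

Dong, Liu, Wen and Yuan [4] compute all corrections in parallel and apply an Armijo search to their sum. Their Theorem 6 states that the objective values of this method, PSCL, tend to the optimal value when $h$ is Lipschitz continuous and separable with respect to the blocks. Some condition on $h$ is unavoidable, since subspace correction can stall at a nonoptimal point, for instance in total variation minimization [7]. We ask which condition is needed and what rate it guarantees.

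### 1.1 Conditions on the Nonsmooth Term

Let $\mathbf X=X_1\times\dots\times X_p$. For $\mathbf y\in\mathbf X$, write $\Sigma\mathbf y=\sum_i y_i$ and $\|\mathbf y\|^2=\sum_i\|y_i\|^2$, where $\|\cdot\|$ is the Euclidean norm. We call $h$ *splittable* if for all $x,z\in\operatorname{dom}h$ there is $\mathbf y\in\mathbf X$ with

$$\Sigma\mathbf y=z-x,\qquad \sum_{i=1}^p\big[h(x+y_i)-h(x)\big]\le h(z)-h(x).\tag{2}$$

The separability condition in [4, Assumption 5(iii)], as it is used there, is (2) with equality.

The theory of Schwarz methods [18,1] supplements such inequalities with a bound on the pieces. Park [11] obtains rates for coercive problems from a *stable decomposition*. For the subproblems considered here, this means that on bounded sets (2) can be satisfied with

$$\|\mathbf y\|^2\le C\|z-x\|^{\kappa}\tag{3}$$

for some $\kappa>1$. The rate is $O(1/k)$ when $\kappa=2$. This theory has been extended to randomized methods [6] and to smooth semicoercive problems [8]. For successive methods with quadratic $f$, Park [12] identifies the sharp contraction factor. He also derives energy convergence and a sublinear rate from assumed bounds on decompositions.

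A weaker condition comes from the coordinate descent literature [19,13]. Adapting its terminology, we call $h$ *regular at* $x\in\operatorname{dom}h$ if, for every $u\in\mathbb R^n$,

$$h(x+y)\ge h(x)+u^{\mathrm T}y\ \text{ for all }y\in X_1\cup\dots\cup X_p\quad\Longrightarrow\quad u\in\partial h(x).\tag{4}$$

The results of [19,13] under regularity concern cluster points and give no rate. Other work on nonseparable terms treats twice differentiable $h$ [3], or separable $h$ with linear constraints [20].

### 1.2 The PSCL Method

Fix $\eta>0$ and $\sigma,\rho\in(0,1)$. At $x^k$, the method computes

$$d_i^k=\operatorname*{argmin}_{d\in X_i}\varphi_i^k(d),\qquad \varphi_i^k(d)=\nabla f(x^k)^{\mathrm T}d+\frac{\|d\|^2}{2\lambda_i^k}+h(x^k+d),\tag{5}$$

and forms $d^k=\sum_i d_i^k$. It then sets $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{\eta\rho,\eta\rho^2,\dots\}$ satisfying

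$$\varphi(x^k+\alpha d^k)\le\varphi(x^k)+\sigma\alpha\Delta_k,\qquad \Delta_k=\nabla f(x^k)^{\mathrm T}d^k+p\big[h(x^k+d^k/p)-h(x^k)\big].\tag{6}$$

This is the method of [4, Section 3], except that $\lambda_i^k$ may vary with $k$. The following assumption is in force throughout.

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is Lipschitz continuous with constant $L>0$. The function $h$ is proper, closed and convex, and $x^0\in\operatorname{dom}h$. The parameters satisfy $0<\underline\lambda\le\lambda_i^k\le\lambda$.*

We write $\varphi^*=\inf\varphi\ge-\infty$ and $S=\operatorname{argmin}\varphi$. When $\varphi^*$ is finite, we put $e_k=\varphi(x^k)-\varphi^*$.

### 1.3 Our Contribution

We strengthen [4, Theorem 6] in three steps.

1. If $h$ is splittable, then $\varphi(x^k)\to\varphi^*$, and $e_k=O(1/k)$ for bounded iterates (Theorem 1). No bound on the pieces in (2) is assumed. We prove that a bound of linear growth always holds and is sufficient.

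2. If $h$ is sublinear, PSCL works for all $f$ and $x^0$ if and only if $h$ is regular at the origin (Theorem 2). This class contains all norms, all seminorms and the indicators of all closed convex cones.

3. Suppose that
$$h(x)=q(x)+\sum_{j=1}^m N_j(A_jx-b_j),\tag{7}$$
where $q$ is a proper polyhedral convex function and each $N_j$ is a norm of class $C^2$ away from the origin. Then PSCL works for all $f$ and $x^0$ if and only if $h$ is regular on its domain (Theorem 3).

In the last two cases, regularity yields $e_k=O(1/k)$ for bounded iterates, and $e_k=O(k^{-1+\varepsilon})$ for every $\varepsilon>0$ whenever $S\ne\emptyset$. Without regularity, PSCL stalls on a problem with $f(x)=\frac12\|x-b\|^2$.

These results do not follow from the stable decomposition theory. We construct a regular norm for which (3) fails for every $\kappa>0$, and for which the worst-case error on strongly convex quadratics has exact order $1/k$. We also show that, outside the two classes, regularity need not imply convergence on noncoercive problems.

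### 1.4 Organization

Section 2 develops the basic estimates and treats splittable functions. Sections 3 and 4 prove the two characterizations. Section 5 contains the examples, and Section 6 lists what remains open.

## 2 The Splittable Case

Define the predicted and actual decreases

$$G_k=\sum_{i=1}^p\big[\varphi_i^k(0)-\varphi_i^k(d_i^k)\big],\qquad D_k=\varphi(x^k)-\varphi(x^{k+1}),$$

and the constants

$$\underline\alpha=\rho\min\Big\{\eta,\frac1p,\frac{1-\sigma}{p\lambda L}\Big\},\qquad c_0=\sqrt{2p\lambda\eta/\sigma}.$$

The first two lemmas adapt standard arguments; compare [4, Lemmas 4 and 5] and [11].

**Lemma 1** *The line search terminates with $\underline\alpha\le\alpha_k\le\eta$, and*

$$\sum_i\|d_i^k\|^2\le2\lambda G_k,\qquad D_k\ge\sigma\alpha_kG_k,\qquad \|x^{k+1}-x^k\|\le c_0\sqrt{D_k}.\tag{8}$$

*Proof* Each $\varphi_i^k$ is strongly convex with modulus $1/\lambda$, which gives the first inequality. Convexity of $h$ gives

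$$\Delta_k\le\sum_i\big[\nabla f(x^k)^{\mathrm T}d_i^k+h(x^k+d_i^k)-h(x^k)\big]\le-G_k.$$

Hence $\|d^k\|^2\le2p\lambda G_k\le-2p\lambda\Delta_k$. For $0\le\alpha\le1/p$ we obtain

$$\varphi(x^k+\alpha d^k)-\varphi(x^k)\le\alpha\Delta_k+\tfrac L2\alpha^2\|d^k\|^2\le\alpha(1-\alpha p\lambda L)\Delta_k.$$

Thus (6) holds when $\alpha\le\min\{1/p,(1-\sigma)/(p\lambda L)\}$, so $\alpha_k\ge\underline\alpha$. The second inequality follows from (6) and $\Delta_k\le-G_k$. Finally, $\alpha_k^2\|d^k\|^2\le2p\lambda\eta\,\alpha_kG_k\le c_0^2D_k$. ∎

Any decomposition of $z-x^k$ can be tested in the subproblems to bound $D_k$ from below.

**Lemma 2** *Let $e=\varphi(x^k)-\varphi(z)>0$. Let $\mathbf y\in\mathbf X$ satisfy $\Sigma\mathbf y=z-x^k$ and $\|\mathbf y\|\le Y$. Suppose that, for some $t_0>0$ and $M\ge0$,*

$$\sum_i\big[h(x^k+ty_i)-h(x^k)\big]\le t\big[h(z)-h(x^k)\big]+\tfrac M2t^2Y^2,\qquad 0\le t\le t_0.\tag{9}$$

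*Then*

$$e^2\le\frac{2}{\sigma\underline\alpha}\max\Big\{\frac e{t_0},\ \big(M+\underline\lambda^{-1}\big)Y^2\Big\}\,D_k.\tag{10}$$

*Proof* Put $K=(M+\underline\lambda^{-1})Y^2$. Compare $d_i^k$ with $ty_i$ in (5), and use (9) together with $\nabla f(x^k)^{\mathrm T}(z-x^k)\le f(z)-f(x^k)$. This gives $G_k\ge te-Kt^2/2$ for $0\le t\le t_0$. At $t=\min\{t_0,e/K\}$ we have $G_k\ge te/2$. Now use $D_k\ge\sigma\underline\alpha G_k$. ∎

The next lemma allows the constant in (10) to grow with the iterates. Part (i) uses a square-summability argument of the kind familiar from Dykstra's algorithm [2]. We write $t_+=\max\{t,0\}$.

**Lemma 3** *(i) Suppose that for each $z\in\operatorname{dom}h$ there is $C$ such that*

$$\big[\varphi(x^k)-\varphi(z)\big]_+\le C(1+\|x^k\|)\sqrt{D_k}\quad\text{for all }k.\tag{11}$$

*Then $\varphi(x^k)\to\varphi^*$.*

*(ii) If $\varphi^*$ is finite and $e_k^{1+s}\le\Gamma D_k$ for all $k$, with $s,\Gamma>0$, then $e_k\le(\Gamma/(sk))^{1/s}$ for $k\ge1$.*

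*(iii) If $\varphi^*$ is finite and $e_k\le(c_1+c_2\|x^k\|)\sqrt{D_k}$ for all $k$, with $c_1,c_2>0$, then $e_k=O(k^{-1/(1+2c_0c_2)})$. If the iterates are also bounded, then $e_k=O(1/k)$.*

*Proof* (i) Otherwise there are $z$ and $\delta>0$ with $\varphi(x^k)\ge\varphi(z)+\delta$ for all $k$. Then $\sum_kD_k<\infty$. By (8) and the Cauchy–Schwarz inequality, $\|x^k\|=O(\sqrt k)$. Now (11) gives $D_k\ge c/(k+1)$ for some $c>0$, a contradiction.

In (ii) and (iii) we may assume that $e_k>0$ for all indices under consideration.

(ii) Convexity of $t\mapsto t^{-s}$ gives $e_{k+1}^{-s}-e_k^{-s}\ge sD_ke_k^{-1-s}\ge s/\Gamma$. Sum over $k$.

(iii) Put $R_k=c_1+c_2\|x^k\|$ and $\beta=c_0c_2$. The hypothesis implies $\sqrt{D_k}\le R_kD_k/e_k$. Since $D_k/e_k\le\log(e_k/e_{k+1})$, we get from (8) that

$$R_{k+1}\le R_k+\beta\sqrt{D_k}\le R_k\Big(1+\beta\frac{D_k}{e_k}\Big)\le R_k\Big(\frac{e_k}{e_{k+1}}\Big)^{\beta}.$$

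Thus $R_ke_k^\beta\le R_0e_0^\beta$, and so $e_k^{2+2\beta}\le R_0^2e_0^{2\beta}D_k$. Apply (ii) with $s=1+2\beta$. For bounded iterates, (ii) applies directly with $s=1$. ∎

The following bound replaces the stability assumption (3). It holds for every proper closed convex function, and it is a quantitative relative of the closedness criteria in [14, Section 9].

**Lemma 4** *For each proper closed convex function $\psi$ there is a constant $C_\psi$ with the following property. Let $x\in\mathbb R^n$ and $\mathbf y\in\mathbf X$, and suppose that $\xi=\sum_i\psi(x+y_i)$ is finite. Then some $\mathbf y'\in\mathbf X$ satisfies*

$$\Sigma\mathbf y'=\Sigma\mathbf y,\qquad\sum_i\psi(x+y_i')=\xi,\qquad\|\mathbf y'\|\le C_\psi\big(1+\|x\|+\|\Sigma\mathbf y\|+\xi_+\big).$$

*Proof* Let $\psi^*$ be the conjugate of $\psi$, and choose $\bar u$ in the relative interior of $\operatorname{dom}\psi^*$. Let $\Pi$ be the orthogonal projector onto $W=\operatorname{span}(\operatorname{dom}\psi^*-\bar u)$. There are $r>0$ and $c$ such that $\psi^*(\bar u+w)\le c$ for all $w\in W$ with $\|w\|\le r$. By biconjugation,

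$$\tilde\psi(v):=\psi(v)-\bar u^{\mathrm T}v=\sup_{w\in W}\{w^{\mathrm T}v-\psi^*(\bar u+w)\}.$$

Therefore $\tilde\psi(v)$ depends only on $\Pi v$, and $\tilde\psi(v)\ge r\|\Pi v\|-c$.

Define a linear map on $\mathbf X$ by $T\mathbf y=(\Sigma\mathbf y,\Pi y_1,\dots,\Pi y_p)$. The identity

$$\xi=\sum_i\tilde\psi(x+y_i)+\bar u^{\mathrm T}(px+\Sigma\mathbf y)$$

shows that, for fixed $x$, the value $\xi$ depends only on $T\mathbf y$. It also gives

$$r\sum_i\|\Pi y_i\|\le rp\|x\|+pc+\xi+\|\bar u\|\big(p\|x\|+\|\Sigma\mathbf y\|\big).$$

Take $\mathbf y'=T^\dagger T\mathbf y$, where $T^\dagger$ is the pseudoinverse. Then $T\mathbf y'=T\mathbf y$ and $\|\mathbf y'\|\le\|T^\dagger\|\,\|T\mathbf y\|$, which proves all three claims. ∎

**Theorem 1** *Suppose that Assumption 1 holds and $h$ is splittable. Then $\varphi(x^k)\to\varphi^*$. If $S\neq\emptyset$, then $e_k=O(k^{-\gamma})$ for some $\gamma>0$. If the iterates are bounded, in particular if $S$ is nonempty and bounded, then $e_k=O(1/k)$.*

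*Proof* Descent and convexity of $f$ give

$$h(x^k)\le\varphi(x^0)-f(0)-\nabla f(0)^{\mathrm T}x^k.\tag{12}$$

Fix $z\in\operatorname{dom}h$, and choose $\mathbf y$ satisfying (2) at $x=x^k$. Then $\sum_ih(x^k+y_i)\le(p-1)h(x^k)+h(z)$. By Lemma 4 and (12), we may assume that $\|\mathbf y\|\le C(1+\|x^k\|)$, with $C$ independent of $k$.

Convexity turns (2) into (9) with $t_0=1$ and $M=0$. Since $\varphi(x^k)-\varphi(z)\le\varphi(x^0)-\varphi(z)$, Lemma 2 yields (11). Lemma 3(i) proves convergence, and Lemma 3(iii), applied to (11) with $z\in S$, proves the rates.

For the last assertion, note that bounded iterates have a cluster point, which lies in $S$ by lower semicontinuity. Also, all level sets of $\varphi$ are bounded when $S$ is nonempty and bounded [14, Corollary 8.7.1]. ∎

**Remark 1** Theorem 6 of [4] also asserts that, for each $y$,

$$\liminf_{k\to\infty}\big[\nabla f(x^k)^{\mathrm T}y+h(x^k+y)-h(x^k)\big]\ge0.$$

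This follows from Theorem 1 when $\varphi^*$ is finite, as is assumed there. Indeed, for $0<t\le1$, the inequality $\varphi(x^k+ty)\ge\varphi^*$ shows that the bracket is at least $-e_k/t-Lt\|y\|^2/2$. Let $k\to\infty$ and then $t\to0$.

**Remark 2** For separable $h$ on disjoint coordinate blocks and fixed $\lambda_i$, PSCL is a relaxed forward-backward method in a fixed metric. The rate $o(1/k)$ is known for such methods under closely related line searches [15]. The gain in Theorem 1 concerns nonseparable $h$.

## 3 The Sublinear Case

We begin with the reason why regularity is necessary, for any $h$.

**Lemma 5** *If $h$ is not regular at $x$, then there is $b$ such that PSCL, applied to $f=\frac12\|\cdot-b\|^2$ from $x^0=x$, never moves, although $x\notin S$.*

*Proof* Let $u$ violate (4), and put $b=x+u$. Then $\nabla f(x)=-u$, so zero solves every subproblem (5). Since $u\notin\partial h(x)$, the point $x$ is not optimal. ∎

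Let $\psi$ be proper, closed and sublinear, that is, convex and positively homogeneous. We call $\mathbf v\in\mathbf X$ an *exact decomposition* of $x\in\operatorname{dom}\psi$ if $\Sigma\mathbf v=x$ and $\sum_i\psi(v_i)=\psi(x)$.

If $\mathbf v$ and $\mathbf w$ are exact decompositions of $x$ and $z$, subadditivity gives

$$\psi(x+w_i-v_i)\le\psi(w_i)+\sum_{j\ne i}\psi(v_j)=\psi(x)+\psi(w_i)-\psi(v_i).$$

Summing over $i$ and using convexity, we obtain

$$\sum_i\big[\psi(x+t(w_i-v_i))-\psi(x)\big]\le t\big[\psi(z)-\psi(x)\big],\qquad0\le t\le1.\tag{13}$$

Regularity at the origin produces exact decompositions everywhere.

**Lemma 6** *Let $\psi$ be proper, closed, sublinear and regular at $0$. Then every $x\in\operatorname{dom}\psi$ has an exact decomposition with $\|\mathbf v\|\le C_\psi(1+\|x\|+\psi(x)_+)$.*

*Proof* Consider the infimal convolution

$$\hat\psi(x)=\inf\Big\{\sum_i\psi(v_i):\mathbf v\in\mathbf X,\ \Sigma\mathbf v=x\Big\}.$$

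It is sublinear, with $\hat\psi\ge\psi$ and $\hat\psi(0)=0$.

Suppose that $x^j\to x$ and $\hat\psi(x^j)\le c$. Lemma 4, with base point $0$, gives a bounded sequence $\mathbf v^j$ such that $\Sigma\mathbf v^j=x^j$ and $\sum_i\psi(v_i^j)\le c+1/j$. Any cluster point $\mathbf v$ satisfies $\Sigma\mathbf v=x$ and $\sum_i\psi(v_i)\le c$. Thus $\hat\psi$ is closed, and the infimum is attained whenever it is finite.

By definition, $u\in\partial\hat\psi(0)$ if and only if $u^{\mathrm T}v\le\psi(v)$ on every block. Regularity therefore gives $\partial\hat\psi(0)=\partial\psi(0)$. A proper closed sublinear function is the support function of its subdifferential at $0$ [14, Corollary 13.2.1], so $\hat\psi=\psi$. The bound on $\mathbf v$ follows from Lemma 4. ∎

Unbounded solution sets are handled by an elementary recession argument.

**Lemma 7** *Let $\Phi$ be proper, closed and convex on a Euclidean space, with $Z=\operatorname{argmin}\Phi\neq\emptyset$. For all $c\in\mathbb R$ and $\varepsilon>0$ there is $C_\varepsilon$ such that*

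$$\operatorname{dist}(w,Z)\le C_\varepsilon+\varepsilon\|w\|\quad\text{whenever }\Phi(w)\le c.$$

*Proof* Otherwise there are points $w^j$ with $\Phi(w^j)\le c$ and $\operatorname{dist}(w^j,Z)>j+\varepsilon\|w^j\|$. Then $\|w^j\|\to\infty$, and along a subsequence $w^j/\|w^j\|\to u$.

Fix $w^*\in Z$ and $t>0$. The points $w^*+t(w^j-w^*)/\|w^j\|$ converge to $w^*+tu$, and by convexity their values tend to $\min\Phi$. Hence $w^*+tu\in Z$ for every $t>0$. Taking $t=\|w^j\|$ gives $\operatorname{dist}(w^j,Z)=o(\|w^j\|)$, a contradiction. ∎

**Theorem 2** *Let $h$ be proper, closed and sublinear. The following statements are equivalent.*

- *(a) Every run of PSCL satisfying Assumption 1 with this $h$ has $\varphi(x^k)\to\varphi^*$.*
- *(b) Statement (a) holds for the runs with $f=\frac12\|\cdot-b\|^2$, $b\in\mathbb R^n$, and $x^0=0$.*
- *(c) The function $h$ is regular at $0$.*
- *(d) Every point of $\operatorname{dom}h$ has an exact decomposition.*
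- *(e) The function $h$ is splittable.*

*When they hold, $e_k=O(1/k)$ if the iterates are bounded, and $e_k=O(k^{-1+\varepsilon})$ for every $\varepsilon>0$ if $S\ne\emptyset$.*

*Proof* Clearly (a) implies (b). The implications (b)⇒(c)⇒(d)⇒(e)⇒(a) follow from Lemma 5, Lemma 6, inequality (13) and Theorem 1, in that order. Theorem 1 also gives the rate for bounded iterates.

Now let $S\neq\emptyset$, and define $F(\mathbf v)=f(\Sigma\mathbf v)+\sum_ih(v_i)$ on $\mathbf X$. We have $F(\mathbf v)\ge\varphi(\Sigma\mathbf v)$, with equality at exact decompositions. By (d), the minimizers of $F$ are precisely the exact decompositions of points of $S$.

Lemma 6 and (12) provide exact decompositions $\mathbf v^k$ of $x^k$ with $\|\mathbf v^k\|\le C(1+\|x^k\|)$. They satisfy $F(\mathbf v^k)\le\varphi(x^0)$. Let $\mathbf w^k$ be the minimizer of $F$ nearest to $\mathbf v^k$. By Lemma 7, for each $\delta>0$ there is $C_\delta$ with

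$$\|\mathbf w^k-\mathbf v^k\|\le C_\delta+\delta\|x^k\|.$$

By (13), Lemma 2 applies with $z=\Sigma\mathbf w^k$, $\mathbf y=\mathbf w^k-\mathbf v^k$, $t_0=1$ and $M=0$. It gives

$$e_k\le\big(C'_\delta+C'\delta\|x^k\|\big)\sqrt{D_k},$$

where $C'$ does not depend on $\delta$. Since $\delta$ is arbitrary, Lemma 3(iii) proves the remaining rate. ∎

For norms, the criterion is geometric and the constant in the rate is explicit.

**Proposition 1** *A norm $h$ satisfies the conditions of Theorem 2 if and only if every extreme point of its unit ball belongs to some $X_i$. In that case, if $f\ge0$ and $h\ge r\|\cdot\|$ with $r>0$, then*

$$e_k\le\frac{2}{\sigma\underline\alpha\,k}\max\Big\{\varphi(x^0),\ \frac{4\varphi(x^0)^2}{r^2\underline\lambda}\Big\},\qquad k\ge1.\tag{14}$$

*Proof* An exact decomposition of a point $x$ with $h(x)=1$ expresses $x$ as a convex combination of the points $v_i/h(v_i)$ with $v_i\ne0$. If $x$ is extreme, it equals one of them and hence lies in a block.

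Conversely, each $x$ with $h(x)=1$ is a convex combination of extreme points. If these lie in blocks, grouping the terms gives $\mathbf v$ with $\Sigma\mathbf v=x$ and $\sum_ih(v_i)\le1$. This decomposition is exact by the triangle inequality, and (d) follows by scaling.

For (14), note that $\varphi$ is coercive, so $S\ne\emptyset$. Let $\mathbf v$ and $\mathbf w$ be exact decompositions of $x^k$ and of some $x^*\in S$. Then

$$\|\mathbf w-\mathbf v\|\le\frac{h(x^k)+h(x^*)}r\le\frac{2\varphi(x^0)}r,\qquad e_k\le\varphi(x^0).$$

Apply (13), Lemma 2 and Lemma 3(ii) with $s=1$. ∎

**Remark 3** Statement (d) says that $h$ is the infimal convolution of its restrictions to the blocks. This is the construction of the latent group Lasso [10], and $F$ is the usual formulation with duplicated variables. Theorem 2 shows that PSCL works for no other norms. The duplicated variables occur only in our proof, since PSCL neither stores nor updates them. Related lifting arguments and bounds in terms of atomic norms appear in [5,9].

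## 4 The Sum-of-Norms Case

The class (7) includes overlapping group penalties, isotropic total variation and polyhedral constraints. A regular function in this class need not be splittable. For example, take the coordinate axes of $\mathbb R^2$ as blocks. The function $\|(x_1-x_2,1)\|$ is differentiable and hence regular, but it violates (2) at $x=0$, $z=(1,1)$.

We show that every function (7) is locally sublinear up to a smooth term, with constants that are uniform over its whole domain. The proof treats nearly active terms as active, as in methods of feasible directions [21].

**Lemma 8** *Let $h$ have the form (7). There are $r\in(0,1]$, $M\ge0$ and a finite family $\Psi$ with the following properties. Each $\psi\in\Psi$ is the sum of a finite sublinear function and the indicator of a polyhedral cone. Each $x\in\operatorname{dom}h$ is the center of an open ball $U$, with radius in $[r,1]$, on which*

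$$h=s+\psi(\cdot-a).\tag{15}$$

*Here $a\in U\cap\operatorname{dom}h$, $\psi\in\Psi$, and $s$ is convex with an $M$-Lipschitz gradient on $U$.*

*Proof* Write $q=\max_lq_l$ on $P=\{x:g_l(x)\le0\text{ for all }l\}$ and $q=+\infty$ elsewhere, with finitely many affine functions $q_l$ and $g_l$. List all the affine maps $A_jx-b_j$, $q_l-q_{l'}$ and $g_l$ as $\ell_1,\dots,\ell_J$. Let $\Lambda\ge1$ be a common Lipschitz constant.

There are constants $0<\epsilon_0\le1\le H$ such that, for every nonempty $I\subset\{1,\dots,J\}$, one of the following holds.

- The maps $\ell_j$, $j\in I$, have no common zero, and $\max_{j\in I}\|\ell_j(x)\|\ge\epsilon_0$ for all $x$.
- Every $x$ is within distance $H\max_{j\in I}\|\ell_j(x)\|$ of a common zero.

The first alternative uses that the range of an affine map is closed, and the second uses a pseudoinverse. The constants are uniform because there are finitely many sets $I$.

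Put $\epsilon_\nu=\epsilon_0(4\Lambda H)^{-\nu}$ and $r=\epsilon_J/(2\Lambda)$. Given $x\in\operatorname{dom}h$, choose $\nu\in\{0,\dots,J\}$ such that none of the $J$ numbers $\|\ell_j(x)\|$ lies in $[\epsilon_{\nu+1},\epsilon_\nu)$. The maps with $\|\ell_j(x)\|<\epsilon_{\nu+1}$ have a common zero $a$ satisfying

$$\|a-x\|\le H\epsilon_{\nu+1}=\epsilon_\nu/(4\Lambda).$$

If there are no such maps, take $a=x$. Let $U$ be the open ball about $x$ of radius $\epsilon_\nu/(2\Lambda)$. Each $\ell_j$ either vanishes at $a$ or has norm at least $\epsilon_J/2$ throughout $U$. A scalar map of the second kind has constant sign on $U$.

Consequently, a constraint that does not vanish at $a$ is negative on $U$, because it holds at $x$. Thus $a\in P$, and only the constraints active at $a$ matter on $U$. Likewise, a piece $q_l$ that is not maximal at $a$ is not maximal anywhere on $U$. Hence $q=q(a)+q_a(\cdot-a)$ on $U$. Here $q_a$ is the maximum of the linear parts of the pieces active at $a$, plus the indicator of the cone defined by the active constraints.

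Set

$$\psi(y)=q_a(y)+\sum_{j:\,A_ja=b_j}N_j(A_jy),\qquad s(z)=q(a)+\sum_{j:\,A_ja\ne b_j}N_j(A_jz-b_j).$$

Then (15) holds, and only finitely many functions $\psi$ can occur. The Hessian of $N_j$ is continuous and homogeneous of degree $-1$ away from the origin. The arguments of the norms in $s$ have length at least $\epsilon_J/2$ on $U$. Therefore $\nabla^2s$ is bounded on $U$ by a constant independent of $x$. ∎

**Theorem 3** *Let $h$ have the form (7). The following statements are equivalent.*

- *(a) Every run of PSCL satisfying Assumption 1 with this $h$ has $\varphi(x^k)\to\varphi^*$.*
- *(b) Statement (a) holds for the runs with $f=\frac12\|\cdot-b\|^2$, $b\in\mathbb R^n$.*
- *(c) The function $h$ is regular at every point of its domain.*

*When they hold, $e_k=O(1/k)$ if the iterates are bounded, and $e_k=O(k^{-1+\varepsilon})$ for every $\varepsilon>0$ if $S\ne\emptyset$.*

*Proof* Statement (a) implies (b), and (b) implies (c) by Lemma 5. Assume (c), and apply Lemma 8 at $x=x^k$.

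We first check that $\psi$ is regular at $0$. Suppose that $u^{\mathrm T}v\le\psi(v)$ on every block. By (15) and convexity of $s$,

$$h(a+v)-h(a)\ge(\nabla s(a)+u)^{\mathrm T}v$$

for all small $v\in X_i$. Convexity of $h$ extends this to all $v\in X_i$. Regularity at $a$ now gives $\nabla s(a)+u\in\partial h(a)$. Taking directional derivatives in (15), we find $\psi(y)\ge u^{\mathrm T}y$ for all $y$, as required.

Let $z$ satisfy $e=\varphi(x)-\varphi(z)>0$, and put

$$\theta=\frac r{r+\|z-x\|},\qquad x'=x+\theta(z-x)\in U\cap\operatorname{dom}h.$$

The points $x-a$ and $x'-a$ lie in $\operatorname{dom}\psi$ and have norm at most $2$. The functions in $\Psi$ are uniformly bounded on such points. Lemma 6 thus gives exact decompositions $\mathbf v$ of $x-a$ and $\mathbf w$ of $x'-a$ with $\|\mathbf w-\mathbf v\|\le C_1$, where $C_1\ge1$ depends only on $h$ and the blocks. Set

$$\mathbf y=\frac{\mathbf w-\mathbf v}\theta,\qquad Y=\frac{C_1}\theta,\qquad t_0=\frac{\theta r}{2C_1}\le\theta.$$

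Then $\Sigma\mathbf y=z-x$, and $x+ty_i\in U$ for $0\le t\le t_0$. For these $t$, inequality (13) gives

$$\sum_i\big[\psi(x-a+ty_i)-\psi(x-a)\big]\le\frac t\theta\big[\psi(x'-a)-\psi(x-a)\big].$$

Smoothness and convexity of $s$ give

$$\sum_i\big[s(x+ty_i)-s(x)\big]\le t\nabla s(x)^{\mathrm T}(z-x)+\tfrac M2t^2Y^2\le\frac t\theta\big[s(x')-s(x)\big]+\tfrac M2t^2Y^2.$$

Adding these inequalities and using $h(x')-h(x)\le\theta[h(z)-h(x)]$, we obtain (9). Since $1/\theta=1+\|z-x\|/r$, Lemma 2 yields

$$e^2\le C(1+e)\big(1+\|z-x^k\|\big)^2D_k,\tag{16}$$

with $C$ independent of $k$ and $z$.

For fixed $z$ we have $e\le\varphi(x^0)-\varphi(z)$, so (16) implies (11). Lemma 3 then gives (a) and the rate for bounded iterates, exactly as in Theorem 1.

If $S\ne\emptyset$, take $z$ in (16) to be the projection of $x^k$ onto $S$. Lemma 7 gives $\|z-x^k\|\le C_\delta+\delta\|x^k\|$ for every $\delta>0$. Hence Lemma 3(iii) applies with arbitrarily small $c_2$. ∎

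## 5 Sharpness of the Results

In this section $\lambda_i^k=\lambda$ for all $i$ and $k$. Subscripts on $x$ and $u$ denote coordinates.

### 5.1 The Order 1/k

Let $n=3$, $X_1=\{x:x_3=0\}$ and $X_2=\{x:x_1=0\}$. Let $E=\{1,\frac12,\frac14,\dots\}$, and define

$$h(x)=\max_{u\in B}u^{\mathrm T}x,\qquad B=\big\{u:\ \tau\max\{|u_1|,|u_3|\}+|u_2|\le1+\tau^2\ \text{ for all }\tau\in E\big\}.$$

The set $B$ is compact, convex and symmetric, with nonempty interior. Hence $h$ is a norm.

**Proposition 2** *This norm satisfies the conditions of Theorem 2. Put $c=\max\{1,\eta\}\max\{1,\lambda\}$. For every integer $N\ge1$ there are $b$ and $x^0$ of Euclidean norm at most $4$ such that PSCL with $f=\frac12\|\cdot-b\|^2$ satisfies*

$$e_N\ge\frac9{16}e_0\ge\frac1{128\,cN}.$$

*Moreover, there are no $C,\kappa>0$ for which (2) and (3) can be satisfied for all $x,z$ with $\|x\|,\|z\|\le4$.*

*Proof* At the vectors $(\pm\tau,\pm1,0)$ and $(0,\pm1,\pm\tau)$, $\tau\in E$, the value of $h$ is at most $1+\tau^2$. So if $u^{\mathrm T}v\le h(v)$ on both blocks, then $u\in B=\partial h(0)$. Thus $h$ is regular at $0$.

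Let $\epsilon$ be the largest element of $E$ with $4cN\epsilon^2\le1$. Then $\epsilon\le\frac12$ and $\epsilon^2>1/(16cN)$. Define

$$a_1=(\epsilon,1,0),\qquad a_2=(0,1,\epsilon),\qquad u(\delta)=(2\epsilon,1-\epsilon^2,2\epsilon)+\delta(1,-\epsilon,1).$$

Let $|\delta|\le\epsilon/2$. The entries of $u(\delta)$ are positive, and the constraint of $B$ indexed by $\tau$ reads $(\tau-\epsilon)\delta\le(\tau-\epsilon)^2$. This holds for all $\tau\in E$, with equality at $\tau=\epsilon$. Hence $u(\delta)$ maximizes both $u^{\mathrm T}a_1$ and $u^{\mathrm T}a_2$ over $B$, and

$$u(\delta)\in\partial h(x)\quad\text{for all }x\in\operatorname{cone}\{a_1,a_2\}.\tag{17}$$

Put $x(t)=(1+t)a_1+(1-t)a_2$ and $b=x(0)+u(0)$. By (17), the minimizer of $\varphi$ is $x(0)$. For $0\le t\le\frac12$,

$$\varphi(x(t))-\varphi^*=\epsilon^2t^2,\qquad\nabla f(x(t))=t\epsilon(1,0,-1)-u(0).$$

Let $\delta=t\epsilon/(1+\epsilon^2)\le\epsilon/2$ and $\mu=\lambda\epsilon\delta\le1$. Both $x(t)-\mu a_1$ and $x(t)+\mu a_2$ lie in the cone in (17). Substitution gives

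$$\nabla f(x(t))+u(-\delta)-\frac\mu\lambda a_1\in X_1^\perp,\qquad\nabla f(x(t))+u(\delta)+\frac\mu\lambda a_2\in X_2^\perp.$$

These are the optimality conditions for (5), so the corrections at $x(t)$ are $-\mu a_1$ and $\mu a_2$.

Starting from $x^0=x(\frac12)$, we therefore have $x^k=x(t_k)$, where

$$t_{k+1}=\Big(1-\frac{\alpha_k\lambda\epsilon^2}{1+\epsilon^2}\Big)t_k\ge\Big(1-\frac1{4N}\Big)t_k.$$

Thus $t_N\ge3/8$. Since $e_0=\epsilon^2/4$, the lower bounds follow. The vectors $b=(3\epsilon,3-\epsilon^2,3\epsilon)$, $x^0$ and $x(0)$ all have norm at most $4$.

Finally, the recursion gives $D_0\le c\epsilon^4$, while $\|x^0-x(0)\|\le\epsilon$. If (2) and (3) could be satisfied, Lemma 2 with $z=x(0)$ would give $\epsilon^4\le C'(\epsilon^2+\epsilon^\kappa)\epsilon^4$, with $C'$ independent of $N$. This is false for large $N$. ∎

The bound (14) is uniform over $\|b\|,\|x^0\|\le4$. The worst-case error after $N$ steps on this family therefore has exact order $1/N$, although $\nabla^2f$ is the identity. The slow instance depends on $N$, but the norm does not.

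### 5.2 Regularity Alone Is Not Sufficient

Let $n=p=3$, with the coordinate axes as blocks. Put $\omega(t)=\log(1+\exp(-t))$ and

$$f(x)=\sqrt{1+(x_1+x_2)^2}+\omega(x_3),\qquad h(x)=\sqrt{4(x_1-x_2)^2+\omega(3x_3)^2}.$$

The function $f$ satisfies Assumption 1. The function $h$ is the Euclidean norm of a pair of nonnegative convex Lipschitz functions, so it is convex and Lipschitz continuous. It is also differentiable, and hence regular everywhere. The infimum is $\varphi^*=1$ and is not attained.

**Proposition 3** *Let $x^0=(1,1,T)$, where $T\ge0$ and $\exp(T)\ge48/(\lambda\sigma)$. Then $\varphi(x^k)\ge\sqrt2$ for all $k$.*

*Proof* We identify the corrections with scalars. Suppose that $x_1^k=x_2^k$ and $t:=x_3^k\ge T$. The first two subproblems coincide, so $d_1^k=d_2^k$. Since $\omega$ is decreasing, the optimality condition of the third gives

$$d_3^k\ge-\lambda\omega'(t)\ge\tfrac\lambda2\exp(-t)>0.$$

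By induction, the supposition holds for all $k$.

Since $|\partial f/\partial x_1|\le1$, we have $|d_1^k|\le\varphi_1^k(d_1^k)\le\varphi_1^k(0)=\omega(3t)$. Together with (8), this gives

$$|d_1^k|\le\exp(-3t)\le\frac{4\exp(-T)}{\lambda^2}(d_3^k)^2\le\frac{8\exp(-T)}\lambda G_k.$$

Moreover, $\varphi(x^0)<4$, so $\sum_k\alpha_kG_k\le3/\sigma$ by (8). Hence

$$\sum_k\alpha_k|d_1^k|\le\frac{24\exp(-T)}{\lambda\sigma}\le\frac12.$$

It follows that $x_1^k+x_2^k\ge1$, and so $\varphi(x^k)\ge\sqrt2$, for every $k$. ∎

**Remark 4** Theorems 2 and 3 do not extend to sums of a sublinear and a polyhedral function. Take the closed perspective of the above $h$, which is sublinear on $\mathbb R^4$, and add the indicator of $\{x_4=1\}$. With the fourth axis as a fourth block, this sum is regular on its domain, and the proof of Proposition 3 applies unchanged.

## 6 Conclusion

The convergence theorem of [4] needs only the splitting inequality (2), and this inequality already gives the rate $O(1/k)$ for bounded iterates. For sublinear functions and for functions of the form (7), regularity is the exact condition under which PSCL attains the optimal value in the limit for all admissible $f$ and $x^0$.

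Three questions remain open. We have not proved convergence of the iterates themselves. We do not know whether the $\varepsilon$ in the rate can be removed when the solution set is unbounded. For arbitrary convex $h$ we have no exact criterion, and Proposition 3 shows that any such criterion must be stronger than regularity.

## References

[1] Badea, L., Krause, R.: One- and two-level Schwarz methods for variational inequalities of the second kind and their application to frictional contact. Numer. Math. 120, 573–599 (2012)

[2] Boyle, J.P., Dykstra, R.L.: A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Advances in Order Restricted Statistical Inference, pp. 28–47. Springer (1986)

[3] Chorobura, F., Necoara, I.: Random coordinate descent methods for nonseparable composite optimization. arXiv:2203.14368

[4] Dong, Q., Liu, X., Wen, Z., Yuan, Y.: A parallel line search subspace correction method for composite convex optimization. J. Oper. Res. Soc. China 3, 163–187 (2015). Statement numbers refer to the manuscript version.

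[5] Dudík, M., Harchaoui, Z., Malick, J.: Lifted coordinate descent for learning with trace-norm regularization. In: AISTATS (2012)

[6] Jiang, B., Park, J., Xu, J.: Randomized subspace correction methods for convex optimization. arXiv:2507.01415

[7] Lee, C.-O., Nam, C.: Primal domain decomposition methods for the total variation minimization, based on dual decomposition. SIAM J. Sci. Comput. 39, B403–B423 (2017)

[8] Lee, Y.-J., Park, J.: Parallel subspace correction methods for semicoercive and nearly semicoercive convex optimization with applications to nonlinear PDEs. arXiv:2412.17318

[9] Locatello, F., Raj, A., Karimireddy, S.P., Rätsch, G., Schölkopf, B., Stich, S.U., Jaggi, M.: On matching pursuit and coordinate descent. arXiv:1803.09539

[10] Obozinski, G., Jacob, L., Vert, J.-P.: Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413

[11] Park, J.: Additive Schwarz methods for convex optimization as gradient methods. SIAM J. Numer. Anal. 58, 1495–1530 (2020)

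[12] Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630

[13] Razaviyayn, M., Hong, M., Luo, Z.-Q.: A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J. Optim. 23, 1126–1153 (2013)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

[15] Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. 27, 2153–2181 (2017)

[18] Tai, X.-C., Xu, J.: Global and uniform convergence of subspace correction methods for some convex optimization problems. Math. Comp. 71, 105–124 (2002)

[19] Tseng, P.: Convergence of a block coordinate descent method for nondifferentiable minimization. J. Optim. Theory Appl. 109, 475–494 (2001)

[20] Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. 140, 513–535 (2009)

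[21] Zoutendijk, G.: Methods of Feasible Directions. Elsevier (1960)
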